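# The Universal Approximation Property via a Single Dynamical System

Claude

*Autonomous unpublished manuscript*

### Characterization, Linearization, Obstruction, and Rates

**Abstract.** Kratsios characterized the universal approximation property by a family of unrelated transitive maps, each acting on its own separable piece of the function space. We show that, under the same hypothesis, the family can be replaced by one mixing and chaotic homeomorphism of the entire space. In coordinates fixed in advance, this homeomorphism is linear, and it is similar to an operator that does not depend on the architecture. We then ask when the dynamics can be linear on the function space itself. For a separable infinite-dimensional Fréchet space, this is possible for every universal approximator exactly when the space is not isomorphic to $\mathbb R^{\mathbb N}$. For a non-separable $L^p$-space with $p<\infty$, it is possible exactly when the space contains a complemented $\ell^1$-space of full density. Finally, in the separable case, one orbit of networks can approximate the $k$-th term of a given relatively compact sequence, to any prescribed accuracy, at time $(1+o(1))k$. This is optimal.

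## 1 Introduction

The first universal approximation theorems [11, 17, 21] established that feed-forward networks are dense in spaces of continuous functions. Similar theorems have since been proved for many other models. Kratsios [20] studied what all such models have in common. His main result, [20, Theorem 1], concerns a function space $\mathcal X$ homeomorphic to an infinite-dimensional Fréchet space. It says that an architecture is universal if and only if there are subspaces $\mathcal X_i$, homeomorphic to $C(\mathbb R)$ and with dense union, each carrying a transitive map $\phi_i$ with a dense orbit of networks.

That result rests on the theory of operators with prescribed orbits. Grivaux [13] proved that any two countable, dense, linearly independent subsets of a Banach space are related by an automorphism, so each of them is an orbit. Albanese [1] extended the latter conclusion to Fréchet spaces with a continuous norm. It fails on $\mathbb R^{\mathbb N}$ [7], and Schenke and Shkarin [23] showed that a continuous norm is necessary. Prescribed invariant subspaces of countable dimension are treated in [23, 24] and applied in [10]. All of these results concern separable spaces. Without separability, Manoussos [22] showed that a transitive operator has many separable invariant subspaces with dense orbits, but he does not place those orbits in a given set.

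Three questions therefore remain. The maps $\phi_i$ need not agree where their domains overlap: can they come from one map? Can that map be linear? How long must one wait for an orbit to reach a given target?

The paper is arranged as follows. Section 2 fixes terminology and states the known results that are used.

Section 3 presents four theorems. The first produces one global system, in every density, and strengthens each clause of [20, Theorem 1]. Its main novelty lies in the non-separable case. For separable spaces one map already suffices by [20, Lemma 2], and a linear model can be obtained from [13]. The second and third theorems address linearity on the function space itself. The fourth gives the optimal waiting time.

Section 4 applies these theorems to network depth, to metric entropy, and to $L^\infty(\mathbb R)$. Proofs are in the appendices and do not rely on any result of [20].

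## 2 Background and Preliminaries

### Analytic Background

Vector spaces are real, and $\mathbb N=\{0,1,\dots\}$. An *operator* is a continuous linear self-map, and an *automorphism* is an operator with a continuous inverse. The *density* of a space is the least cardinality of a dense subset. An infinite cardinal $\mu$ is *regular* if every union of fewer than $\mu$ sets, each of size less than $\mu$, has size less than $\mu$. All infinite successor cardinals are regular.

**Definition 1 ($\ell^1$-Rich Space).** An infinite-dimensional Banach space of density $\kappa$ is *$\ell^1$-rich* if it has a complemented subspace isomorphic to $\ell^1(\Gamma)$, where $|\Gamma|=\kappa$.

**Example 1.** The spaces $\ell^1(\Gamma)$, for infinite $\Gamma$, and $L^1(\mathbb R^m)$ are $\ell^1$-rich. So is the Lipschitz-free space over any infinite metric space [16, Proposition 3].

We use the following results.

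- **(F1)** Infinite-dimensional Fréchet spaces of equal density are homeomorphic [25]. The separable case is the Anderson–Kadec theorem.
- **(F2)** Every homeomorphism between compact subsets of $\ell^2$ extends to a homeomorphism of $\ell^2$ onto itself [18]; see also [6].
- **(F3)** An infinite-dimensional Fréchet space not isomorphic to $\mathbb R^{\mathbb N}$ has a continuous seminorm whose kernel has infinite codimension; see [23, Section 1].
- **(F4)** A weakly compactly generated Banach space has a biorthogonal system $(e_\alpha,e_\alpha^*)$ with dense span such that each continuous functional vanishes on all but countably many $e_\alpha$ [2, 15]. Reflexive spaces, and $L^1$-spaces of finite measures, are weakly compactly generated.

### Dynamical Background

A continuous map $\phi:Z\to Z$ is *transitive* if, for all non-empty open $U,V$, one has $\phi^n(U)\cap V\ne\emptyset$ for some $n\in\mathbb N$. It is *mixing* if this holds for all large $n$. It is *chaotic* if it is transitive and its periodic points are dense. The *orbit* of $g$ is $(\phi^n(g))_{n\in\mathbb N}$. It is *frequently dense* in $Z$ if $\{n\in\mathbb N:\phi^n(g)\in U\}$ has positive lower density for every non-empty open $U\subseteq Z$. An operator with a dense orbit is *hypercyclic*.

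- **(F5)** Every separable infinite-dimensional Fréchet space carries a hypercyclic operator [8], and every transitive operator on it is hypercyclic. If $T$ is hypercyclic, then the vectors with dense orbit form a dense $G_\delta$ set, and $Q(T)$ has dense range for every non-zero polynomial $Q$ [14, Chapter 2].
- **(F6)** Given positive integers $(M_l)_{l\ge1}$, there are pairwise disjoint sets $A_l\subseteq\mathbb N$ of positive lower density such that $\min A_l\ge M_l$, and $|s-t|\ge M_l+M_m$ whenever $s\in A_l$ and $t\in A_m$ are distinct [3], [4, Lemma 6.19].
- **(F7)** The adjoint of every operator on complex $L^\infty(\mathbb R)$ has an eigenvalue [5].

### Universal Approximation Background

We follow [20]. A *function space* $\mathcal X$ is a topological space of functions, or of equivalence classes of functions.

**Definition 2 (Architecture and UAP).** An *architecture* on $\mathcal X$ consists of a set $\mathscr F$ of elementary functions and a partial map $\circlearrowleft:\bigcup_{J\ge1}\mathscr F^J\to\mathcal X$ with non-empty range $\mathcal{NN}$. The elements of $\mathcal{NN}$ are called *networks*. The architecture has the *universal approximation property* (UAP), or is a *universal approximator*, if $\mathcal{NN}$ is dense.

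Every non-empty $D\subseteq\mathcal X$ is the set of networks of some architecture: take representatives of the elements of $D$ as the elementary functions.

## 3 Main Results

If $\mathcal X$ is homeomorphic to an infinite-dimensional Fréchet space, then (F1) provides a homeomorphism from $\mathcal X$ onto some $\ell^1(\Gamma)$. Thus the map $\Phi$ in our first result always exists, and the hypothesis is exactly that of [20, Theorem 1].

**Theorem 1 (Characterization: One Dynamical System Suffices).** *Let $\mathcal X$ be a function space homeomorphic to an infinite-dimensional Fréchet space, and let $\kappa$ be its density. Fix a homeomorphism $\Phi$ from $\mathcal X$ onto an $\ell^1$-rich Banach space $E$. There is an automorphism $T$ of $E$, depending only on $E$, such that the following are equivalent for every architecture on $\mathcal X$ and every $\eta\in(0,1)$.*

*(i) The architecture has the UAP.*

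*(ii) There are a homeomorphism $\phi$ of $\mathcal X$, closed subspaces $\{\mathcal X_i\}_{i\in I}$ with $\phi(\mathcal X_i)=\mathcal X_i$, and points $g_i\in\mathcal X_i$ such that:*

- *(a) $\bigcup_i\mathcal X_i$ is dense. If $\mathcal X$ is separable, the family consists of $\mathcal X$ alone. If $\kappa^{\aleph_0}=\kappa$, every countable subset of $\mathcal X$ lies in some $\mathcal X_i$.*
- *(b) $\phi$ is mixing and chaotic on $\mathcal X$ and on every $\mathcal X_i$.*
- *(c) $\phi^n(g_i)\in\mathcal{NN}$ for all $n\in\mathbb Z$, and the orbit of $g_i$ is frequently dense in $\mathcal X_i$.*
- *(d) $\Phi(\mathcal X_i)$ is a closed linear subspace of $E$, homeomorphic to $C(\mathbb R)$.*
- *(e) $\Phi\circ\phi\circ\Phi^{-1}=JTJ^{-1}$ for an automorphism $J$ with $\|J-\mathrm{Id}\|<\eta$.*

Taking $\phi_i=\phi|_{\mathcal X_i}$ recovers [20, Theorem 1]. By (e), all universal approximators on $\mathcal X$ are described by the same dynamics, up to conjugacy. The last part of (a) applies to $L^\infty(\mathbb R)$, whose density is $2^{\aleph_0}$.

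The change of coordinates $\Phi$ is usually non-linear. When $\mathcal X$ is itself a vector space, one can try to dispense with it.

**Definition 3 (Linear Characterization).** An architecture on a Fréchet space $\mathcal X$ is *linearly generated* if there are an operator $L$ on $\mathcal X$, closed linear subspaces $\mathcal X_i$ with dense union, and points $g_i$ whose $L$-orbits lie in $\mathcal{NN}\cap\mathcal X_i$ and are dense in $\mathcal X_i$. The space *admits the linear characterization* if every universal approximator on it is linearly generated.

A linearly generated architecture always has the UAP. For separable spaces, the converse has exactly one exception, and the dynamics may be prescribed up to similarity.

**Theorem 2 (Linearization: Separable Spaces).** *A separable infinite-dimensional Fréchet function space $\mathcal X$ admits the linear characterization if and only if it is not isomorphic to $\mathbb R^{\mathbb N}$.*

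*In that case, let $T$ be any hypercyclic operator on $\mathcal X$, let $p$ be a continuous seminorm whose kernel has infinite codimension, and let $\eta\in(0,1)$. There is a vector $x$ with dense $T$-orbit such that an architecture has the UAP if and only if some automorphism $J$ satisfies*
$$JT^nx\in\mathcal{NN}\qquad(n\in\mathbb N).$$
*One can require that $J=\mathrm{Id}$ on $\ker p$ and that $p(Jf-f)\le\eta\,p(f)$ for all $f$.*

**Remark 1.** For spaces other than $\mathbb R^{\mathbb N}$, the existence of *some* suitable operator can also be assembled from the lemmas of [23]. Theorem 2 allows every hypercyclic operator. On $\mathbb R^{\mathbb N}$ we exhibit a dense set containing no infinite linear orbit; compare the example in [7].

Non-separable spaces behave differently.

**Theorem 3 (Obstruction: Non-Separable Spaces).** *Let $\mathcal X$ be a non-separable Banach function space.*

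*(i) If $\mathcal X$ is $\ell^1$-rich, it admits the linear characterization.*

*(ii) If $\mathcal X$ is weakly compactly generated, in particular if it is reflexive, it does not.*

*(iii) Suppose that $\mathcal X=L^p(\nu)$ for an arbitrary measure $\nu$ and $1\le p<\infty$, or that $\mathcal X$ has an unconditional basis and regular density. Then $\mathcal X$ admits the linear characterization if and only if it is $\ell^1$-rich.*

Consequently, the space $E$ in Theorem 1 cannot be replaced by a Hilbert space when $\kappa$ is uncountable. This is so even though every non-separable Hilbert space carries a transitive operator [5].

The preceding results give no bound on the time an orbit needs to approach its targets. The last theorem shows that, asymptotically, an orbit can be as efficient as an arbitrary list.

**Theorem 4 (Rates: Optimal Visiting Times).** *In the setting of Theorem 1, let $\mathcal X$ be separable, let $d$ be any compatible metric, and fix a universal approximator. Let $(f_k)_{k\ge1}$ be a sequence in $\mathcal X$ with compact closure, and let $\epsilon_k>0$ be arbitrary. Then there are a homeomorphism $\phi$ of $\mathcal X$ topologically conjugate to $T$, a point $g$ with dense orbit, and times $t_k\in\mathbb N$ such that $\phi^n(g)\in\mathcal{NN}$ for all $n\in\mathbb Z$ and*
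$$d(\phi^{t_k}(g),f_k)<\epsilon_k\quad(k\ge1),\qquad \lim_{k\to\infty}\frac{t_k}{k}=1.$$

**Remark 2.** The constant $1$ is optimal. If the balls of radius $\epsilon_k$ about the $f_k$ are disjoint, then the $t_k$ are distinct, so $\limsup t_k/k\ge1$. In contrast with Theorem 1, the coordinates that linearize $\phi$ now depend on the targets and on the architecture.

## 4 Applications

### 4.1 Depth as the Underlying Dynamics

Let $\sigma$ be the Leaky-ReLU variant considered in [20], equal to $1.1t+0.1$ for $t\ge0$ and to $0.1t+0.1$ for $t<0$. Fix $b\in\mathbb R^m$ with positive entries. Adding an input layer defines the operator
$$\Delta f=f\circ\sigma\bullet(\cdot+b)$$
on $C(\mathbb R^m)$, where $\bullet$ denotes componentwise application. The dense $\Delta$-orbits obtained in [20] need not consist of networks. A linear change of coordinates repairs this.

**Corollary 1 (Depth Generates Every Universal Approximator).** *There is an $f\in C(\mathbb R^m)$ with dense $\Delta$-orbit such that an architecture on $C(\mathbb R^m)$ has the UAP if and only if $J\Delta^nf\in\mathcal{NN}$ for some automorphism $J$ and all $n\in\mathbb N$. One can choose $J$ so that $Jh-h$ depends only on $h|_{[-1,1]^m}$. If every network is piecewise affine with finitely many pieces, then $J$ cannot be the identity.*

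### 4.2 Approximation Bounds Along One Orbit

For a compact set $K\subseteq\mathcal X$, define its $n$-point covering radius by
$$\rho_n(K)=\inf_{A\subseteq\mathcal X,\ 1\le|A|\le n}\ \sup_{f\in K}d(f,A).$$

**Corollary 2 (Entropy-Optimal Orbits).** *Let $\mathcal X$, $d$ and the architecture be as in Theorem 4, and let $K$ be infinite and compact. There are a mixing chaotic homeomorphism $\phi$ and a dense $\phi$-orbit of networks, starting at some $g$, such that*
$$\rho_n(K)\le\sup_{f\in K}\min_{0\le t<n}d(f,\phi^t(g))\le(1+o(1))\,\rho_{\lfloor n/5\rfloor}(K).$$

**Example 2.** Let $K$ be the unit ball of the $s$-Hölder functions in $C([0,1]^m)$, where $0<s\le1$. Then $\rho_n(K)\asymp(\log n)^{-s/m}$ by [19]. Hence, for any universal architecture, a time index of $B$ bits along one fixed orbit specifies each $f\in K$ with error $O(B^{-s/m})$. No $B$-bit encoding has a better order.

### 4.3 Representation of Approximators on $L^\infty(\mathbb R)$

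The obstruction in Theorem 3 disappears if the linear system is observed through a linear readout.

**Corollary 3 (Fixed Linear Dynamics with a Linear Readout).** *For every infinite set $\Gamma$ there are an automorphism $T$ of $\ell^1(\Gamma)$ and vectors $\{x_i\}_{i\in I}$ with the following property. An architecture on a Banach function space $\mathcal X$ of density $|\Gamma|$ has the UAP if and only if some bounded linear surjection $R:\ell^1(\Gamma)\to\mathcal X$ satisfies*
$$RT^nx_i\in\mathcal{NN}\qquad(n\in\mathbb Z,\ i\in I).$$
*For $\mathcal X=L^\infty(\mathbb R)$, every countable set of targets then lies in the closure of a single sequence $(RT^nx_i)_{n\in\mathbb N}$. However, no architecture on $L^\infty(\mathbb R)$ is linearly generated.*

## 5 Conclusion

On every function space covered by Kratsios's characterization, universality is described by one global dynamical system whose conjugacy class does not depend on the architecture. We determined when the system can be linear on the space itself for all separable Fréchet spaces, all $L^p$-spaces with $p<\infty$, and all spaces of regular density with an unconditional basis. A classification of all non-separable Banach spaces remains open. In the separable case, the system can visit prescribed targets at the optimal speed. These are existence results: the rates count iterations, and they do not bound the sizes of the networks visited.

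## References

1. A. A. Albanese. Construction of operators with prescribed orbits in Fréchet spaces with a continuous norm. *Math. Scand.* 109, 2011.
2. D. Amir and J. Lindenstrauss. The structure of weakly compact sets in Banach spaces. *Ann. of Math.* 88, 1968.
3. F. Bayart and S. Grivaux. Frequently hypercyclic operators. *Trans. Amer. Math. Soc.* 358, 2006.
4. F. Bayart and É. Matheron. *Dynamics of Linear Operators*. Cambridge University Press, 2009.
5. T. Bermúdez and N. J. Kalton. The range of operators on von Neumann algebras. *Proc. Amer. Math. Soc.* 130, 2002.
6. C. Bessaga and A. Pełczyński. *Selected Topics in Infinite-Dimensional Topology*. PWN, 1975.
7. J. Bonet, L. Frerick, A. Peris, and J. Wengenroth. Transitive and hypercyclic operators on locally convex spaces. *Bull. London Math. Soc.* 37, 2005.
8. J. Bonet and A. Peris. Hypercyclic operators on non-normable Fréchet spaces. *J. Funct. Anal.* 159, 1998.
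9. M. Brešar and P. Šemrl. On locally linearly dependent operators and derivations. *Trans. Amer. Math. Soc.* 351, 1999.
10. F. Costa Jr. and Á. Rocha. Existence of hypercyclic algebras in Fréchet algebras. arXiv:2609.13983, 2026.
11. G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 1989.
12. P. Eklof and A. Mekler. *Almost Free Modules*. North-Holland, revised edition, 2002.
13. S. Grivaux. Construction of operators with prescribed behaviour. *Arch. Math.* 81, 2003.
14. K.-G. Grosse-Erdmann and A. Peris. *Linear Chaos*. Springer, 2011.
15. P. Hájek, V. Montesinos, J. Vanderwerff, and V. Zizler. *Biorthogonal Systems in Banach Spaces*. Springer, 2008.
16. P. Hájek and M. Novotný. Some remarks on the structure of Lipschitz-free spaces. arXiv:1606.03926, 2016.
17. K. Hornik, M. Stinchcombe, and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks* 2, 1989.
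18. V. L. Klee. Some topological properties of convex sets. *Trans. Amer. Math. Soc.* 78, 1955.
19. A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
20. A. Kratsios. The universal approximation property: characterization, construction, representation, and existence. *Ann. Math. Artif. Intell.* 89, 2021.
21. M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
22. A. Manoussos. A Birkhoff type transitivity theorem for non-separable completely metrizable spaces with applications to linear dynamics. *J. Operator Theory* 70, 2013.
23. A. Schenke and S. Shkarin. Hypercyclic operators on countably dimensional spaces. *J. Math. Anal. Appl.* 401, 2013.
24. S. Shkarin. Orbital and strongly orbital spaces. *J. Math. Anal. Appl.* 411, 2014.
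25. H. Toruńczyk. Characterizing Hilbert space topology. *Fund. Math.* 111, 1981; correction, 125, 1985.

## Appendix A. Proofs of Main Results

The proof of Theorem 1 has three stages. We first build a shift-like operator. We then choose starting vectors whose orbits carry markers identifying both the orbit and the time. Finally, we use the markers to move all orbits into a given dense set at once. Vector-valued shifts on non-separable spaces already appear in [5].

In Lemmas 1–4, $E$ is $\ell^1$-rich of density $\kappa$, and $H=\ell^1(\Gamma)$ has unit vectors $e_\gamma$, where $|\Gamma|=\kappa$.

**Lemma 1 (The Model Operator).** *There are an automorphism $T$ of $E$, bounded linear maps $u:H\to E$ and $P:E\to H$, and a constant $C$ such that*
$$\|T^nu\|\le C2^{-|n|},\qquad PT^nu=\mathbf 1_{n=0}\,\mathrm{Id}_H\qquad(n\in\mathbb Z),\tag{1}$$
*and $\bigcup_{n\in\mathbb Z}T^nu(H)$ has dense span.*

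*Proof.* Since $H\cong\ell^1(\mathbb Z;H)$, we may assume that $E=Y\oplus_1\ell^1(\mathbb Z;H)$. Let $\iota_j:H\to E$ be the inclusion of the $j$-th copy of $H$. The density of $Y$ is at most $\kappa$. Sending the $e_\gamma$ onto a dense subset of its unit ball therefore defines a contraction $q:H\to Y$ with dense range. Set
$$T|_Y=\tfrac12\mathrm{Id},\qquad T\iota_j=\begin{cases}4\iota_{j+1}&j<0,\\ \frac14\iota_1+q&j=0,\\ \frac14\iota_{j+1}&j>0.\end{cases}$$
With respect to the decomposition of $E$, this operator is triangular with invertible diagonal entries. Hence it is an automorphism.

Let $u=\iota_0$, and let $P$ read the $0$-th copy of $H$. For $n\ge1$,
$$T^{-n}u=4^{-n}\iota_{-n},\qquad T^nu=4^{-n}\iota_n+2^{1-n}q.$$
This gives (1). Moreover, $2^{n-1}T^nuh\to qh$ for each $h\in H$. The closed span in question thus contains $Y$, and then every $\iota_j(H)$. ∎

For non-empty $S\subseteq\Gamma$, put
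$$E_S^0=\operatorname{span}\{T^nue_\gamma:n\in\mathbb Z,\ \gamma\in S\},\qquad E_S=\overline{E_S^0}.$$
Then $TE_S=E_S$ and $E_\Gamma=E$. By (1), $E_S$ is infinite-dimensional. It is separable when $S$ is countable, and every countable subset of $E$ lies in some such $E_S$.

For $y\in E_S^0$, (1) also shows that every sufficiently large integer $N$ satisfies
$$\|T^jy\|\le2^{N-|j|}\quad(j\in\mathbb Z),\qquad PT^jy=0\quad(|j|>N).\tag{2}$$
We then say that $N$ *controls* $y$.

**Lemma 2.** *$T$ is mixing and chaotic on every $E_S$.*

*Proof.* Let $y,z\in E_S^0$. By (2), $y+T^{-n}z\to y$ and $T^n(y+T^{-n}z)\to z$, which gives mixing. The vector $\sum_{k\in\mathbb Z}T^{kn}y$ is fixed by $T^n$ and tends to $y$ as $n\to\infty$. ∎

The next lemma adds markers to the construction of frequently dense orbits in [3].

**Lemma 3 (Marked Orbits).** *Let $S\subseteq\Gamma$ be countable and let $\gamma\in S$. There is an $x\in E_S$ whose orbit is frequently dense in $E_S$ and which satisfies*
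$$PT^{10^k+j}x=\mathbf 1_{j=0}\,e_\gamma\qquad(k\in\mathbb N,\ |j|\le2k).\tag{3}$$

*Proof.* Choose $(y_l)_{l\ge1}\subseteq E_S^0$ dense in $E_S$, and integers $N_l\ge l$ controlling $y_l$. Take the sets $A_l$ from (F6), with $M_l=2N_l$.

Let $W$ be the union of the disjoint integer intervals $[10^k-2k,10^k+2k]$, $k\in\mathbb N$. Delete from $A_l$ all points within distance $N_l$ of $W$. This removes a set of density zero, so $A_l$ still has positive lower density. Define
$$x=\sum_{k\ge0}T^{-10^k}ue_\gamma+\sum_{l\ge1}\sum_{s\in A_l}T^{-s}y_l.$$
For $s\in A_l$ we have $\|T^{-s}y_l\|\le2^{-s/2}$. Since the $A_l$ are disjoint, both series converge absolutely in $E_S$.

If $n\in W$ and $s\in A_l$, then $|n-s|>N_l$, so $PT^{n-s}y_l=0$. Applying (1) to the first series now gives (3).

Let $t\in A_m$. If $s\in A_l$ and $s\ne t$, then $|t-s|\ge2N_l+2N_m$, so $\|T^{t-s}y_l\|\le2^{-|t-s|/2}$. Also, $|t-10^k|>N_m$ for all $k$. Therefore
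$$\|T^tx-y_m\|\le(C+1)\sum_{|j|>N_m}2^{-|j|/2}.$$
The right side tends to zero as $m\to\infty$, and every tail of $(y_m)$ is dense. Thus each non-empty open subset of $E_S$ contains $\{T^tx:t\in A_m\}$ for some $m$. ∎

Grivaux [13] moves a countable set by a series of small rank-one corrections. The markers allow each correction to move $\kappa$ points, so countably many corrections still suffice.

**Lemma 4 (Moving All Orbits into a Dense Set).** *There are countable sets $S_i\subseteq\Gamma$ and vectors $x_i\in E_i:=E_{S_i}$, for $i\in I$, with the following properties.*

*(i) The family $\{E_i\}$ satisfies the analogue in $E$ of Theorem 1(ii.a).*

*(ii) The orbit of $x_i$ is frequently dense in $E_i$.*

*(iii) For every dense $D\subseteq E$ and every $\eta\in(0,1)$, there is an automorphism $J$ with $\|J-\mathrm{Id}\|<\eta$ and $JT^nx_i\in D$ for all $n\in\mathbb Z$ and $i\in I$.*

*Proof.* If $\kappa=\aleph_0$, let $I$ be a singleton, let $S_i=\Gamma$, and pick any $\gamma_i\in\Gamma$. Otherwise let $I=\Gamma$ and $\gamma_i=i$. Let $(S_i')_{i\in I}$ list all finite subsets of $\Gamma$, or all countable subsets if $\kappa^{\aleph_0}=\kappa$, and set $S_i=S_i'\cup\{\gamma_i\}$. In each case (i) holds and the $\gamma_i$ are distinct. Obtain $x_i$ from Lemma 3, applied to $S_i$ and $\gamma_i$. This gives (ii).

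For $k\in\mathbb N$, define the bounded linear map
$$Q_k:E\to\ell^1(\{-k,\dots,k\}\times\Gamma),\qquad Q_kz=(PT^{10^k-j}z)_{|j|\le k}.$$
By (3),
$$Q_kT^nx_i=e_{(n,\gamma_i)}\qquad(|n|\le k,\ i\in I).\tag{4}$$

Start with $J_{-1}=\mathrm{Id}$. Given $J_{k-1}$, use the density of $D$ to choose, for each $i\in I$ and each $n$ with $|n|=k$, a vector $v_{n,i}$ such that
$$J_{k-1}T^nx_i+v_{n,i}\in D,\qquad\|v_{n,i}\|\le\eta\,2^{-k-2}/\|Q_k\|.$$
Let $R_k$ send $e_{(n,\gamma_i)}$ to $v_{n,i}$ when $|n|=k$, and send all other unit vectors to zero. Its domain is an $\ell^1$-space, so it extends to a bounded linear map of norm $\sup_{|n|=k,\,i}\|v_{n,i}\|$. Put $J_k=J_{k-1}+R_kQ_k$.

Since $\|R_kQ_k\|\le\eta2^{-k-2}$, the $J_k$ converge in norm to an operator $J$ with $\|J-\mathrm{Id}\|\le\eta/2$. In particular, $J$ is an automorphism. By (4), $J_{|n|}T^nx_i\in D$, and $R_kQ_kT^nx_i=0$ for $k>|n|$. Hence $JT^nx_i\in D$. ∎

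**Proof of Theorem 1.** Assume (ii). By (c), the closure of $\mathcal{NN}$ contains every $\mathcal X_i$. By (a), it is therefore $\mathcal X$.

Assume (i). Apply Lemma 4 to $D=\Phi(\mathcal{NN})$, and set
$$\phi=\Phi^{-1}\circ JTJ^{-1}\circ\Phi,\qquad\mathcal X_i=\Phi^{-1}(JE_i),\qquad g_i=\Phi^{-1}(Jx_i).$$
The homeomorphism $\Phi^{-1}\circ J$ conjugates $T$ to $\phi$. Thus Lemma 4 gives (a), (c) and (e), and Lemma 2 gives (b). Each $JE_i$ is a separable infinite-dimensional closed linear subspace, so (F1) gives (d). ∎

In the next proof, Step 1 uses a standard rank argument for locally linearly dependent operators; see [9]. Step 2 is the correction scheme of [13], in the seminorm form of [23].

**Proof of Theorem 2.** Suppose first that $\mathcal X$ is not isomorphic to $\mathbb R^{\mathbb N}$. Then $p$ and $T$ exist by (F3) and (F5). Let $\pi$ be the quotient map onto the infinite-dimensional space $\mathcal X/\ker p$, normed by $p$.

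*Step 1: A dense orbit that is independent modulo $\ker p$.* Fix $n$, and let $U_n$ be the open set of those $z$ for which $\pi z,\dots,\pi T^nz$ are linearly independent. Write $V(z)$ for the span of these vectors, and choose $z_0$ maximizing $r=\dim V(z_0)$.

Suppose that $r\le n$. Then $\pi Q(T)z_0=0$ for some non-zero polynomial $Q$ of degree at most $n$. The subspace $\pi^{-1}V(z_0)$ is closed and proper, so (F5) gives a $y$ with $\pi Q(T)y\notin V(z_0)$. Choose $n_1,\dots,n_r\le n$ such that the $\pi T^{n_i}z_0$ form a basis of $V(z_0)$. For small $t\ne0$, the $r+1$ vectors
$$\pi T^{n_i}(z_0+ty)\quad(1\le i\le r),\qquad t^{-1}\pi Q(T)(z_0+ty)=\pi Q(T)y$$
are independent and lie in $V(z_0+ty)$. This contradicts maximality. Hence $z_0\in U_n$.

Choose functionals $\psi_0,\dots,\psi_n$ with $\det(\psi_i(\pi T^jz_0))\ne0$. For any $y$, the polynomial $t\mapsto\det(\psi_i(\pi T^j(y+tz_0)))$ has non-zero coefficient at $t^{n+1}$. So $y+tz_0\in U_n$ for all small $t\ne0$, and $U_n$ is dense. By Baire's theorem and (F5), some $x\in\bigcap_nU_n$ has a dense orbit.

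*Step 2: Moving the orbit.* Let $p=p_0\le p_1\le\cdots$ be seminorms defining the topology. By Hahn–Banach, there are functionals $\lambda_k$ and constants $c_k>0$ with
$$|\lambda_k|\le c_kp,\qquad\lambda_k(T^kx)=1,\qquad\lambda_k(T^jx)=0\quad(0\le j<k).$$
If $\mathcal{NN}$ is dense, choose $v_0,v_1,\dots$ successively so that
$$T^kx+\sum_{j\le k}\lambda_j(T^kx)v_j\in\mathcal{NN},\qquad c_kp_k(v_k)\le\eta2^{-k-1}.$$
The numbers $B_j=\sum_kc_kp_j(v_k)$ are finite, and $B_0\le\eta$. Thus $Rz=\sum_k\lambda_k(z)v_k$ defines an operator satisfying
$$p_j(R^nz)\le B_j\eta^{n-1}p(z)\qquad(n\ge1).$$
Consequently $J=\mathrm{Id}+R$ has the continuous inverse $\sum_{n\ge0}(-R)^n$. It is the identity on $\ker p$, satisfies $p(Jz-z)\le\eta p(z)$, and maps each $T^kx$ into $\mathcal{NN}$. The operator $JTJ^{-1}$ and the point $Jx$ show that the architecture is linearly generated. Conversely, $(JT^nx)_n$ is dense for every automorphism $J$.

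*Step 3: The space $\mathbb R^{\mathbb N}$.* There is a countable dense set $D\subseteq\mathbb R^{\mathbb N}$ whose coordinates $(z(j))_{z\in D,\,j\in\mathbb N}$ form an algebraically independent family over $\mathbb Q$. Indeed, choose one point in each box of a countable base, selecting the countably many coordinates one at a time. Each choice must avoid only countably many reals.

Suppose that an operator $L$ has an infinite orbit $z_0,z_1,\dots$ in $D$. Its terms are distinct. By continuity, $(Lz)(0)=\sum_{j=0}^ra_jz(j)$ for some $r$ and some reals $a_j$. By induction on $n$, the $(N+1)(r+1)$ algebraically independent numbers $z_n(j)$, with $n\le N$ and $j\le r$, lie in the field generated by
$$a_0,\dots,a_r,\qquad z_0(0),\qquad z_n(j)\quad(n\le N,\ 1\le j\le r).$$
Comparing transcendence degrees gives $(N+1)(r+1)\le r+2+(N+1)r$, which fails for large $N$. Thus all linear orbits in $D$ are finite, and none is dense in a non-zero linear subspace. An architecture with $\mathcal{NN}=D$ is universal but not linearly generated. ∎

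The proof of Theorem 3 uses ladder systems, a standard device in set-theoretic algebra [12].

**Lemma 5 (A Dense Set That Constrains All Linear Orbits).** *Let $\mu$ be a regular uncountable cardinal. Suppose that a Banach space $\mathcal X$ has a biorthogonal system $(e_\alpha,e_\alpha^*)_{\alpha\in A}$ with dense span, that $|A|\ge\mu$, and that each continuous functional is non-zero on fewer than $\mu$ of the $e_\alpha$. Then there is a dense $D\subseteq\mathcal X$ such that, for every operator $L$, some $e_\xi^*$ takes only finitely many values on each $L$-orbit contained in $D$. In particular, $\mathcal X$ does not admit the linear characterization.*

*Proof.* Identify the ordinals below $\mu$ with a subset of $A$. Let $\Lambda$ be the set of limit ordinals below $\mu$ of cofinality $\aleph_0$. For each $\xi\in\Lambda$, fix a strictly increasing sequence of successor ordinals $(c_\xi(n))_{n\in\mathbb N}$ with supremum $\xi$. Fix also an injection $\tau:\mathbb Q\to\mathbb N$.

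Let $D$ consist of the finite rational combinations $z$ of the $e_\alpha$ that satisfy
$$\xi\in\Lambda,\quad e_\xi^*(z)=r\ne0\quad\Longrightarrow\quad e^*_{c_\xi(\tau(r))}(z)\ne0.\tag{5}$$
Any finite rational combination can be made to satisfy (5) by arbitrarily small rational changes to finitely many successor coordinates. These changes create no new requirements. Hence $D$ is dense.

Given $L$, form a graph on $A$ by joining $\alpha$ and $\beta$ whenever $e_\beta^*(Le_\alpha)\ne0$ or $e_\alpha^*(Le_\beta)\ne0$. Each $Le_\alpha$ has countably many non-zero coordinates, being a limit of a sequence of finite combinations. Each $e_\alpha^*\circ L$ is non-zero on fewer than $\mu$ of the $e_\beta$. So every vertex has fewer than $\mu$ neighbours. Since $\mu$ is regular and uncountable, every connected component has size less than $\mu$.

By regularity we can choose $\xi_0<\xi_1<\cdots<\mu$ such that every component $Z$ meeting $[0,\xi_j)$ satisfies $Z\cap[0,\mu)\subseteq[0,\xi_{j+1})$. Put $\xi=\sup_j\xi_j$. Then $\xi\in\Lambda$, and $\xi$ depends only on $L$.

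Let the orbit of $z$ lie in $D$, and let $Z$ be the union of the finitely many components that meet the support of $z$. Every $L^nz$ is a finite combination, so by induction it is supported in $Z$. Each component meeting $[0,\xi)$ meets some $[0,\xi_j)$. Hence $Z\cap[0,\xi)\subseteq[0,\xi_l)$ for some $l$. If $e_\xi^*(L^nz)=r\ne0$, then (5) forces $c_\xi(\tau(r))<\xi_l$. Only finitely many rationals $r$ satisfy this inequality.

Finally, if such an orbit is dense in a linear subspace, then $e_\xi^*$ has finite range on that subspace and so vanishes on it. All these subspaces lie in the closed hyperplane $\ker e_\xi^*$, and their union is not dense. ∎

**Proof of Theorem 3.** Part (i) is Theorem 1 with $\Phi=\mathrm{Id}$. Part (ii) follows from (F4) and Lemma 5 with $\mu=\aleph_1$. For (iii), let $\kappa$ be the density of $\mathcal X$ and assume that $\mathcal X$ is not $\ell^1$-rich. We show that the linear characterization fails.

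If $\mathcal X=L^p(\nu)$ with $1<p<\infty$, then (ii) applies.

Let $\mathcal X=L^1(\nu)$. Take a maximal family of sets of finite positive measure with pairwise null intersections, and let $\lambda$ be its cardinality. Any set of finite measure meets only countably many of these sets in positive measure, and by maximality it is covered by them up to a null set. Thus $\mathcal X$ is the $\ell^1$-sum of $\lambda$ non-zero $L^1$-spaces of finite measures. It contains a complemented $\ell^1(\lambda)$, so $\lambda<\kappa$. Apply (F4) to each summand and take the union of the resulting systems. This system has at least $\kappa$ elements, and each functional is non-zero on at most $\max(\lambda,\aleph_0)$ of them. Lemma 5 applies with the successor cardinal $\mu=\max(\lambda,\aleph_0)^+\le\kappa$.

Lastly, let $\kappa$ be regular, and let $(e_\alpha)$ be a normalized unconditional basis with constant $M$. Suppose that a functional $\psi$ is non-zero on $\kappa$ basis vectors. By regularity, there is a $c>0$ such that $|\psi(e_\alpha)|\ge c$ on a set $B$ of size $\kappa$. For finite sums over $B$, a suitable choice of signs gives
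$$c\sum|t_\alpha|\le M\|\psi\|\,\Big\|\sum t_\alpha e_\alpha\Big\|\le M\|\psi\|\sum|t_\alpha|.$$
These vectors span a copy of $\ell^1(B)$, which is complemented by unconditionality. This contradicts our assumption. Hence Lemma 5 applies with $\mu=\kappa$. ∎

For Theorem 4, we let an orbit drift slowly along the space of fixed points of $T$, and then choose coordinates in which it passes through the targets.

**Proof of Theorem 4.** Use the notation of Lemma 1; now $E$ and $H$ are separable. By (F1), fix a homeomorphism $\Psi:\mathcal X\to H$. Put $w_k=\Psi(f_k)$, and let $K$ be the closed convex hull of $\{0,w_1,w_2,\dots\}$. It is compact.

*Step 1: A slow tour of the targets.* For each $m\ge1$, partition $K$ into finitely many cells of diameter at most $1/m$, and let $M(m)$ be their number. Choose positive integers $m_j\to\infty$ so slowly that $m_j(M(m_j)+2)=o(j)$.

Stage $j\ge1$ of the tour lists the $2j+1$ points $w_k$ with $j^2\le k<(j+1)^2$, grouped by the cells of the $m_j$-th partition. Insert $m_j$ equally spaced points on the segment from $0$ to the first listed point. Do the same between consecutive groups, and from the last listed point back to $0$. End the stage with a run of $m_j$ zeros.

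Concatenate the stages to obtain $(a_n)_{n\ge0}\subseteq K$, and put $a_n=0$ for $n<0$. Let $t_k$ be the position assigned to $w_k$. Steps in stage $j$ have length at most $\max(1,\operatorname{diam}K)/m_j$, and the stage has $(2j+1)(1+o(1))$ terms. It therefore begins and ends at times $j^2(1+o(1))$. Consequently
$$\|a_{n+1}-a_n\|\to0,\qquad a_{t_k}=w_k,\qquad t_k/k\to1.\tag{6}$$
The $t_k$ are distinct, and none lies in the final run of zeros of a stage.

*Step 2: A dense orbit following the tour.* Define
$$F=\sum_{j\in\mathbb Z}T^{-j}u,\qquad x'=\sum_{n\ge0}T^{-n}ua_n.$$
By (1), both series converge, $TF=F$, and $PF=\mathrm{Id}_H$. Since $(a_n)$ is bounded, (6) and dominated convergence give
$$\|T^nx'-Fa_n\|\le C\sum_{j\in\mathbb Z}2^{-|j|}\|a_{n+j}-a_n\|\longrightarrow0.$$

Choose a dense sequence $(y_l)_{l\ge1}\subseteq E_\Gamma^0$, with $N_l$ controlling $y_l$. Choose integers $s_l$ so that the intervals $[s_l-N_l-l,\,s_l+N_l+l]$ lie in the final runs of zeros of different stages. Put
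$$x=x'+\sum_{l\ge1}T^{-s_l}y_l.$$
By (2), $\|T^{n-s_l}y_l\|\le2^{-l}$ whenever $|n-s_l|\ge N_l+l$. This applies to $n=0$, to every $n=t_k$, and to $n=s_m$ for $m\ne l$. For fixed $l$, the same norm tends to zero as $n\to\infty$. So the series converges, and dominated convergence yields
$$T^{t_k}x-Fw_k\to0,\qquad T^{s_m}x-y_m\to0.\tag{7}$$
Thus $x$ has a dense orbit. In particular, the points $T^nx$, $n\in\mathbb Z$, are distinct, and none belongs to $F(K)$, which consists of fixed points.

*Step 3: Choice of coordinates.* Compact subsets of $H$ are nowhere dense. We may therefore choose distinct points $z_k\in\Psi(\mathcal{NN})\setminus K$ with
$$\|z_k-w_k\|<1/k,\qquad d(\Psi^{-1}(z_k),f_k)<\epsilon_k.$$
By (7), the set $K_1=F(K)\cup\{T^{t_k}x:k\ge1\}$ is compact, and each $T^{t_k}x$ is isolated in it. Define $h:K_1\to H$ by $h=P$ on $F(K)$ and $h(T^{t_k}x)=z_k$.

The map $h$ is injective. It is also continuous, because $h-P$ vanishes on $F(K)$ and, by (7), tends to zero along the isolated points $T^{t_k}x$. By (F1) and (F2), it extends to a homeomorphism $h$ of $E$ onto $H$. Put $\Theta=\Psi^{-1}\circ h$. Then $D=\Theta^{-1}(\mathcal{NN})$ is dense in $E$ and contains every $T^{t_k}x$.

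*Step 4: Moving the rest of the orbit.* We use successive small displacements, as in proofs of countable dense homogeneity [6]. Enumerate the points $T^nx$ with $n\in\mathbb Z\setminus\{t_k:k\ge1\}$ as $b_1,b_2,\dots$. Let $\beta_j:E\to[0,1]$ be Lipschitz, equal to $1$ at $b_j$, and zero on $K_1\cup\{b_1,\dots,b_{j-1}\}$. Choose $v_1,v_2,\dots$ successively so that
$$b_j+\sum_{i\le j}\beta_i(b_j)v_i\in D,\qquad(1+\operatorname{Lip}\beta_j)\|v_j\|\le2^{-j-1}.$$
The map $G(z)=z+\sum_j\beta_j(z)v_j$ differs from the identity by a $\frac12$-Lipschitz map. By the contraction principle it is a homeomorphism of $E$. It fixes $K_1$ pointwise and sends each $b_j$ into $D$.

Set
$$\phi=(\Theta\circ G)\circ T\circ(\Theta\circ G)^{-1},\qquad g=\Theta(G(x)).$$
Then $g$ has a dense orbit, $\phi^n(g)\in\mathcal{NN}$ for all $n\in\mathbb Z$, and $\phi^{t_k}(g)=\Psi^{-1}(z_k)$. Together with (6), this proves the theorem. ∎

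## Appendix B. Proofs of the Applications

**Proof of Corollary 1.** The function $\sigma$ is a homeomorphism of $\mathbb R$ with $\sigma(t)\ge t+0.1$. Hence $S=\sigma\bullet(\cdot+b)$ is a homeomorphism of $\mathbb R^m$, and for each compact $K$ we have $S^n(K)\cap K=\emptyset$ for large $n$. Given $h_1,h_2\in C(\mathbb R^m)$, Tietze's theorem then provides an $h$ with $h=h_1$ and $h\circ S^n=h_2$ on $K$. Thus $\Delta$ is transitive, and so hypercyclic. Theorem 2, with $p(h)=\sup_{[-1,1]^m}|h|$, gives the first two assertions.

For the last assertion, let $g$ be continuous and piecewise affine with finitely many pieces. Partition $\mathbb R^m$ into finitely many relatively open polyhedra on which $g$ is affine. If one of them contains a local maximum point of $g$, then $g$ is constant on it. So the local maximum values of $g$ are bounded above by some $c\ge0$. Since $S$ is a homeomorphism, the same bound holds for every $\Delta^ng$.

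Any continuous function at uniform distance less than $1$ from $(c+2)(1-\|z\|)$ on the closed unit ball has an interior local maximum exceeding $c$. Hence the orbit of $g$ is not dense, and $g\ne f$. ∎

**Proof of Corollary 2.** The lower bound follows from the definition of $\rho_n(K)$. Since $K$ is infinite and compact, $\rho_n(K)$ is positive and tends to zero.

For $j\ge0$, put $r_j=(1+2^{-j})\rho_{2^j}(K)$. Choose points $f_k$, $2^j\le k<2^{j+1}$, whose balls of radius $r_j$ cover $K$. By repeating points if necessary, we may assume that each ball meets $K$. Since $r_j\to0$, the sequence $(f_k)$ has compact closure. Apply Theorem 4 with $\epsilon_k=2^{-j}\rho_{2^j}(K)$ on the $j$-th block.

Given a large $n$, put $m=\lfloor n/5\rfloor$ and choose $j$ with $m\le2^j<2m$. Every index in the $j$-th block satisfies $k<4n/5$. Since $t_k/k\to1$, all the corresponding times are less than $n$ once $n$ is large enough. The error is therefore at most
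$$(1+2^{1-j})\rho_{2^j}(K)\le(1+2/m)\rho_m(K).\qquad∎$$

**Proof of Corollary 3.** Take $T$, $E_i$ and $x_i$ from Lemmas 1 and 4, with $E=\ell^1(\Gamma)$. The orbits of the $x_i$ have dense union, so the existence of $R$ implies the UAP.

Conversely, mapping the unit vectors onto a dense subset of the unit ball of $\mathcal X$ defines a bounded linear surjection $q:E\to\mathcal X$. This map is open, so $q^{-1}(\mathcal{NN})$ is dense whenever $\mathcal{NN}$ is. Apply Lemma 4 to this set and put $R=qJ$.

For $\mathcal X=L^\infty(\mathbb R)$ we have $|\Gamma|^{\aleph_0}=|\Gamma|$. Choose a preimage under $R$ of each of the countably many targets. These preimages lie in one $E_i$, in which the orbit of $x_i$ is dense. Applying $R$ gives the second assertion.

Finally, let $L$ be an operator on $L^\infty(\mathbb R)$. Applying (F7) to its complexification gives $\lambda\in\mathbb C$ and a non-zero continuous real-linear map $\psi:L^\infty(\mathbb R)\to\mathbb C$ with $\psi\circ L=\lambda\psi$. Along any orbit, $|\psi|$ is a geometric sequence, and such a sequence is not dense in $[0,\infty)$. So $\psi$ vanishes on every linear subspace containing an $L$-orbit that is dense in it. Such subspaces cannot have dense union. ∎
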